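# Nearly Optimal Generalization Bounds for Few-Shot Transfer Learning with Pretrained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a feature map pretrained on $l$ random classes, with $m$ samples each, performs on $k$-way, $n$-shot tasks made of new classes. Galanti, György and Hutter bounded this transfer error by $k$ times the average class-distance normalized variance (CDNV) of the training data, plus $\tilde O(kR(n^2/\sqrt m+1/\sqrt l))$ at fixed depth. Here $R$ is the norm of the network relative to the separation of the class means. We reduce the second term to $\tilde O(R^2/l+kR^2/l^2)$ for every $m>n$. We also replace the first term by a nearest-class CDNV that stays bounded as $k$ grows. Thus $n+1$ samples per source class suffice, and the number of target classes can be nearly quadratic in the number of source classes. At fixed depth we prove lower bounds that match up to logarithmic factors. We also show that the factor $k$ cannot be removed if variability collapse is weakened to nearest class-center separability.

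## 1 Introduction

A common way to solve a classification problem with few labels is to reuse the penultimate layer of a classifier trained on other classes. This simple method competes with specialized few-shot algorithms (Tian et al., 2020). Galanti et al. (2022a,b) explained its success through neural collapse (Papyan et al., 2020), the tendency of training features to cluster around their class means. The main theorem of Galanti et al. (2022b) bounds the few-shot error on new classes in terms of the clustering observed on the source data.

That theorem needs a very large source task. To make its remainder at most $\varepsilon$ for a network of depth $q$ and normalized norm $R$, one needs, up to logarithms,
$$l\gtrsim k^2qR^2/\varepsilon^2\ \text{ classes}\qquad\text{and}\qquad m\gtrsim k^2n^4qR^2/\varepsilon^2\ \text{ samples per class.}$$
The average CDNV must also be small compared with $1/k$.

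**Contributions.** In the same setting, we show that
$$l\gtrsim qR^2/\varepsilon+\sqrt{kqR^2/\varepsilon}\qquad\text{and}\qquad m=n+1$$
suffice, and that the required degree of collapse can be chosen independently of $k$ (Theorem 1). We give variants that use an arbitrary scale or weaker notions of collapse (Theorem 2), and we prove nearly matching lower bounds (Theorem 3).

The main idea is to avoid the union bound over competing classes. We attach a ball to each class and count how many balls must be deleted to make the others disjoint. This vertex cover number bounds the number of mistakes up to a factor of two. It also concentrates like a sum of independent indicators, one for each class.

### 1.1 Related Work

**Feature clustering and transfer learning.** The closest work is Galanti et al. (2022b), whose framework we adopt. Luthra et al. (2025, 2026) later bounded the few-shot error by a directional CDNV, the second paper with the optimal leading constant. Their bounds concern a fixed feature map, use population moments of the *target* classes, and sum over the $k-1$ competitors. They do not address generalization from source classes to new ones. We know of no earlier improvement of the source-to-target rate above.

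**Generalization bounds for meta-learning and contrastive learning.** Meta-learning bounds assume independent training tasks (Baxter, 2000). In that setting, few samples per task can suffice (Aliakbarpour et al., 2024) and fast rates are known (Zakerinia and Lampert, 2025). For contrastive learning with independent tuples, Lei et al. (2023) obtained logarithmic dependence on the number of negatives. However, $l$ classes supply only $\lfloor l/k\rfloor$ independent $k$-way tasks, so a reduction to such results loses a factor $k$ and gives nothing for $k>l$. Hieu and Ledent (2025) use U-statistics to treat tuples that share samples, for a fixed set of classes.

**Techniques.** Passing from Rademacher complexity to fast rates through sup-norm covers follows Srebro et al. (2010). Our entropy estimate is a version of a theorem of Rudelson and Vershynin (2006). We also use the blocking argument of Hoeffding (1963), the entropy method for self-bounding functions (Boucheron et al., 2013), and a lemma of Hajnal (1965). Gottlieb et al. (2014) used vertex covers of conflicting points for nearest-neighbor classification in a fixed metric.

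### 1.2 Notation

We write $[l]=\{1,\dots,l\}$, $\operatorname{Avg}$ for an average, $\mathbb I$ for an indicator, and $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean and Frobenius norms. For a distribution $Q$, let $\mu_f(Q)=\mathbb E_{x\sim Q}f(x)$ and $\operatorname{Var}_f(Q)=\mathbb E_{x\sim Q}\|f(x)-\mu_f(Q)\|^2$. A sample is identified with its empirical distribution. The symbols $C,C_0,c_0$ denote positive absolute constants, and $C$ may change between occurrences. We make the usual measurability assumptions on suprema. Finally,
$$\omega(l):=\log(l)\,(\log\log(8l))^2 .$$

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ with $B:=\sup_{x\in\mathcal X}\|x\|<\infty$, and let $\mathcal D$ be a distribution over class-conditional distributions on $\mathcal X$. The source task has independent classes $\tilde P_1,\dots,\tilde P_l\sim\mathcal D$ and samples $\tilde S_i\sim\tilde P_i^m$. A target task has fresh independent classes $P_1,\dots,P_k\sim\mathcal D$ and samples $S_i\sim P_i^n$.

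Given a feature map $f$, the nearest class-center (NCC) classifier assigns $x$ to the class minimizing $\|f(x)-\mu_f(S_i)\|$. By symmetry among the classes, its *transfer error* is
$$\mathcal L_k(f):=\Pr\big[\exists j\ne1:\ \|f(x)-\mu_f(S_j)\|\le\|f(x)-\mu_f(S_1)\|\big],$$
where the probability is over the target task, its samples, and a query $x\sim P_1$. Ties count as errors, so our upper bounds hold for every tie-breaking rule. The lower bounds hold for every rule that depends only on the features.

**Network architectures.** The class $\mathcal F$ consists of the depth-$q$ ReLU networks
$$f(x)=W^q\big(W^{q-1}\cdots(W^1x)_+\cdots\big)_+\in\mathbb R^p$$
with arbitrary fixed widths. The norm of a network is $\mathcal C(f):=\prod_{i=1}^q\|W^i\|_F$, so that $\|f(x)\|\le\mathcal C(f)B$ on $\mathcal X$.

## 3 Neural Collapse

All quantities in this section are computed on the source training data. Let
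$$\mu_i=\mu_f(\tilde S_i),\quad \sigma_i^2=\operatorname{Var}_f(\tilde S_i),\quad \bar\sigma^2=\operatorname{Avg}_i\sigma_i^2,\quad \Lambda_{ij}=\|\mu_i-\mu_j\|,\quad \Lambda=\min_{i\ne j}\Lambda_{ij}.$$

**Class-features variability collapse.** The CDNV of two classes is $V_{ij}:=\sigma_i^2/\Lambda_{ij}^2$. We use a version that compares a class only with its nearest competitor. For $2\le k\le l$, draw a uniform $k$-element set $J\subset[l]$ and a uniform $i\in J$, and put $\rho_i=\min_{j\in J\setminus\{i\}}\Lambda_{ij}$. The *$k$-way CDNV* is
$$V^{(k)}:=\mathbb E\big[\sigma_i^2/\rho_i^2\big]\quad(k\le l),\qquad V^{(k)}:=\min\Big\{\frac{k-1}{l-1}V^{(l)},\ \frac{\bar\sigma^2}{\Lambda^2}\Big\}\quad(k>l).$$
Since $\sigma_i^2/\rho_i^2=\max_{j\in J\setminus\{i\}}V_{ij}$ and $\rho_i\ge\Lambda$, every $k\ge2$ satisfies
$$V^{(k)}\le\min\big\{(k-1)\operatorname{Avg}_{i\ne j}V_{ij},\ \bar\sigma^2/\Lambda^2\big\}.\tag{1}$$

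**Nearest class-center separability.** A weaker measure of clustering is the margin error
$$E_\Delta:=\operatorname{Avg}_{i\ne j}\Pr_{x\sim\tilde S_i}\big[\|f(x)-\mu_j\|\le\|f(x)-\mu_i\|+\Delta\big].$$

## 4 Generalization Bounds for Transfer Learning

Let $R_f:=\mathcal C(f)B/\Lambda$, which is at least $1/2$. For $n\le\sqrt m$, Theorem 1 of Galanti et al. (2022b) has the form
$$\mathcal L_k(f)\le\frac{m}{m-n}\Big(48+\frac{848}n\Big)(k-1)\operatorname{Avg}_{i\ne j}V_{ij}+\tilde O\Big(k\sqrt q\,R_f\Big(\frac{n^2}{\sqrt m}+\frac1{\sqrt l}\Big)\Big),\tag{2}$$
with $\mathcal C(f)$ rounded up to an integer. Our main result is the following.

**Theorem 1.** *Let $\delta\in(0,1)$, $l\ge2$ and $1\le n<m$. With probability at least $1-\delta$ over the source classes and samples, for all $k\ge2$ and all $f\in\mathcal F$ with $\Lambda>0$,*
$$\mathcal L_k(f)\le\Big(40+\frac{50}n\Big)V^{(k)}+C\Big(1+\frac kl\Big)\frac{qR_f^2\,\omega(l)+\log(1/\delta)}{l}.$$

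By (1), the first term never exceeds the first term of (2). It is smaller by a factor of order $k$ when the distances $\Lambda_{ij}$ are comparable.

The second term does not involve $m$, $n$ or the feature dimension $p$. In particular, two samples per source class suffice for one-shot transfer. For $k\le l$ it is, up to logarithms, the square of the $1/\sqrt l$ term in (2) with the factor $k$ deleted. For $k>l$ it remains small until $k$ is about $l^2/(qR_f^2)$.

We next give two variants. The first tolerates a few close source classes, and the second uses NCC separability. Put
$$\Gamma(f,\Delta):=q\Big(1+\frac{\mathcal C(f)^2B^2}{\Delta^2}\Big)\omega(l)+\log(1/\delta).$$

**Theorem 2.** *Let $\delta,l,m,n$ be as in Theorem 1. With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$ and $\Delta>0$.*

*(a) For $2\le k\le l$, with $J$ and $i$ drawn as in Section 3,*
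$$\mathcal L_k(f)\le3\Pr[\rho_i<\Delta]+\Big(40+\frac{50}n\Big)\mathbb E\Big[\frac{\sigma_i^2}{\rho_i^2}\,\mathbb I[\rho_i\ge\Delta]\Big]+C\,\frac{\Gamma(f,\Delta)}l .$$

*(b) For all $k\ge2$,*
$$\mathcal L_k(f)\le(k-1)\Big(3E_\Delta+\frac{36\bar\sigma^2}{n\Delta^2}+C\,\frac{\Gamma(f,\Delta)}l\Big).$$

Part (b) gives a fast rate, free of $m$, for Theorem 2 of Galanti et al. (2022b). That theorem has $n^{-2}$ in its variance term because its proof takes the variance of a mean of $n$ samples to be $\operatorname{Var}/n^2$. The correct variance gives $n^{-1}$, as here.

Part (b) also gives a source-to-target bound in terms of the directional CDNV of Luthra et al. (2025). Let $y=f(x)-\mu_i$, $e_{ij}=(\mu_j-\mu_i)/\Lambda_{ij}$ and $\tilde V_{ij}=\mathbb E_{x\sim\tilde S_i}\langle y,e_{ij}\rangle^2/\Lambda_{ij}^2$. For $0<\phi\le1/2$, squaring the inequality that defines $E_{\phi\Lambda}$ gives $\langle y,e_{ij}\rangle+\phi\|y\|\ge3\Lambda_{ij}/8$. Markov's inequality then yields $E_{\phi\Lambda}\le15\operatorname{Avg}_{i\ne j}[\tilde V_{ij}+\phi^2V_{ij}]$.

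Our last theorem shows that these rates are nearly the best possible.

**Theorem 3.** *Let $q\ge1$, $k,l\ge2$, $1\le n<m$ and $(C_0q\log l)^q\le R^2\le l$. In each part below there are a distribution $\mathcal D$ and a depth-$q$ architecture such that, with probability at least $1/2$, some $f\in\mathcal F$ has the stated properties.*

*(a) For any given $\nu\in[0,1]$: $R_f\le R$, $V^{(k)}\le\nu$, and*
$$\mathcal L_k(f)\ge c_0\min\Big\{1,\ \nu+\frac{R^2\log(el/R^2)}l+\frac{kR^2}{l^2}\Big\}.$$

*(b) If $n\ge2$ and $m\ge C_0\log l$: for some $\Delta>0$ we have $\mathcal C(f)B/\Delta\le R$, $E_\Delta=0$, $\bar\sigma^2\le C_0\Delta^2$, and*
$$\mathcal L_k(f)\ge c_0\min\Big\{1,\ \frac{kR^2\log(el/R^2)}l\Big\}.$$

For fixed $q$ and $\delta$, part (a) matches Theorem 1 within a factor $O(\omega(l))$. If also $k\le l$ and $R^2\le l^{0.9}$, the gap is only $O((\log\log l)^2)$.

Part (b), with $n$ large, shows that the factor $k$ on the last term of Theorem 2(b) is necessary. The two notions of collapse therefore behave differently. To certify $k$-way transfer, the number of source classes must grow roughly like $\sqrt k$ under variability collapse, but like $k$ under NCC separability.

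## 5 Main Components of the Analysis

### 5.1 From Few-Shot Errors to Vertex Covers

We represent a class by a tuple $z=(x_1,\dots,x_m)$. Let $\mathcal M$ be the law of $z\sim P^m$ with $P\sim\mathcal D$, so that $\tilde S_1,\dots,\tilde S_l$ are independent draws from $\mathcal M$. To a tuple we attach a query, a few-shot center, a full center and a radius:
$$u=f(x_{n+1}),\quad v=\operatorname{Avg}_{t\le n}f(x_t),\quad c=\operatorname{Avg}_{t\le m}f(x_t),\quad a=\|c-u\|+\|u-v\|.$$
Primes denote the same quantities for a second tuple $z'$. We use four symmetric *scores* of the pair $(z,z')$:
$$g^1_f=a+a'-\|c-c'\|,\qquad g_f^2=-\|c-c'\|,\qquad g_f^3=\max\{a,a'\},$$
$$g_f^4=\max\big\{\|u-v\|-\|u-v'\|,\ \|u'-v'\|-\|u'-v\|\big\}.$$

Given $s\in[4]$, a threshold $t$ and tuples $z_1,\dots,z_K$, form the graph on $[K]$ that joins $i\ne j$ when $g^s_f(z_i,z_j)\ge t$. For $K=1$ only, we instead put a loop on the single vertex when $g^s_f(z_1,z_1)\ge t$. A *vertex cover* is a set of vertices meeting every edge and loop, and $\tau$ denotes its minimum size. Define
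$$T^s_K(f,t):=\mathbb E[\tau]/K\qquad\text{for independent }z_1,\dots,z_K\sim\mathcal M.$$
For $K\le l$, the empirical version $\hat T_K^s(f,t)$ is the same expectation over $K$ distinct source classes chosen uniformly, each with its samples in an independent uniformly random order.

**Lemma 4.** *For every $f$:*

1. *$\mathcal L_k(f)\le2T_k^1(f,0)$ and $\mathcal L_2(f)\le2T_2^4(f,0)$.*
2. *$\mathcal L_k(f)\le\frac{k-1}{K-1}\mathcal L_K(f)$ for $2\le K\le k$.*
3. *$\mathcal L_k(f)\le2T_1^3(f,\theta)+12\frac kl\,T_l^2(f,-2\theta)$ for $k>l$ and $\theta>0$.*

The first bound has no factor $k$ because one misplaced center can lie in only one of a family of disjoint balls. The proof is in Appendix A.

### 5.2 Generalization to New Classes and Samples

The next lemma, proved in Appendix B, handles new classes and new samples in one step. Its remainder is of order $1/l$ even for $K=l$, when the source data contain only one independent $K$-way task.

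**Lemma 5.** *With probability at least $1-\delta$, for all $s\in[4]$, $K\in[l]$, $f\in\mathcal F$, $t\in\mathbb R$ and $\gamma>0$,*
$$T_K^s(f,t)\le1.1\,\hat T_K^s(f,t-\gamma)+C\,\Gamma(f,\gamma)/l .$$

### 5.3 Bounding the Empirical Vertex Covers

It remains to relate $\hat T$ to neural collapse. The following lemma is proved in Appendix C.

**Lemma 6.** *Let $\Delta,\theta>0$ and $2\le k\le l$, and draw $J$ and $i$ as in Section 3. Then*
$$\hat T_k^1(f,-\Delta/20)\le\Pr[\rho_i<\Delta]+\frac{(2+1/n)^2}{0.475^2}\,\mathbb E\Big[\frac{\sigma_i^2}{\rho_i^2}\,\mathbb I[\rho_i\ge\Delta]\Big],$$
$$\hat T_1^3(f,\theta)\le\frac{(2+1/n)^2\bar\sigma^2}{\theta^2},\qquad \hat T_2^4(f,-\Delta/2)\le E_\Delta+\frac{16\bar\sigma^2}{n\Delta^2}.$$

### 5.4 Proofs of Theorems 1 and 2

We work on the event of Lemma 5. For $k\le l$, Lemmas 4(1) and 5 give
$$\mathcal L_k(f)\le2.2\,\hat T^1_k(f,-\Delta/20)+C\,\Gamma(f,\Delta)/l.$$
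Theorem 2(a) follows from Lemma 6, since $2.2/0.475^2<10$ and $10(2+1/n)^2\le40+50/n$. Similarly, Lemmas 4(1), 4(2) and 5 give
$$\mathcal L_k(f)\le(k-1)\big(2.2\,\hat T^4_2(f,-\Delta/2)+C\,\Gamma(f,\Delta)/l\big),$$
and Lemma 6 yields Theorem 2(b).

For Theorem 1, note that $\Gamma(f,\Lambda)\le5qR_f^2\,\omega(l)+\log(1/\delta)$ because $R_f\ge1/2$. If $k\le l$, take $\Delta=\Lambda$ in Theorem 2(a).

If $k>l$, we prove the bound for each of the two expressions in the definition of $V^{(k)}$. The first follows from the case $k=l$, Lemma 4(2), and $\frac{k-1}{l-1}\le\frac{2k}l$. For the second, apply Lemma 4(3) with $\theta=0.49\Lambda$ and Lemma 5 with $\gamma=0.01\Lambda$:
$$\mathcal L_k(f)\le2.2\,\hat T_1^3(f,0.48\Lambda)+13.2\,\frac kl\,\hat T_l^2(f,-0.99\Lambda)+C\Big(1+\frac kl\Big)\frac{\Gamma(f,\Lambda)}l.$$
The middle term is zero, since no two source means are within $0.99\Lambda$ of each other. By Lemma 6, the first term is at most $(40+50/n)\bar\sigma^2/\Lambda^2$. ∎

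Theorem 3 is proved in Appendix D.

## 6 Conclusions

At fixed depth, the worst-case cost of transferring variability collapse from $l$ source classes to $k$ new ones is $R^2/l+kR^2/l^2$, up to logarithmic factors and truncation at one. This holds for every number $m>n$ of samples per source class. Our upper and lower bounds still differ by a factor of at most order $q\,\omega(l)$. The lower bounds concern guarantees that hold uniformly over networks, so a particular training algorithm may do better. Like other norm-based bounds, ours are informative only when $R^2$ is small compared with $l$.

## Appendix A. Proof of Lemma 4

Draw $z_1,\dots,z_k\sim\mathcal M$ independently. The pairs $(u_i,v_i)$ are distributed as the embedded queries and the centers of a target task. Call $i$ *wrong* if $\|u_i-v_j\|\le\|u_i-v_i\|$ for some $j\ne i$. The expected number of wrong indices is $k\mathcal L_k(f)$.

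**Part 1.** Let $B_i$ be the closed ball with center $c_i$ and radius $a_i$. It contains $v_i$. If $i$ is wrong because of $j$, then $\|c_i-v_j\|\le\|c_i-u_i\|+\|u_i-v_i\|=a_i$, so $v_j\in B_i\cap B_j$.

Let $A$ be a minimum cover of the graph $g^1_f\ge0$. The balls indexed outside $A$ are pairwise disjoint. Hence, for each wrong $i\notin A$, the ball $B_i$ contains some $v_j$ with $j\in A$. Each such $v_j$ lies in at most one of these disjoint balls. So at most $|A|$ indices outside $A$ are wrong, and at most $2|A|$ are wrong in total. This proves the first inequality.

For $k=2$, if index 1 is wrong then the graph $g_f^4\ge0$ has its edge. The edge has probability $2T_2^4(f,0)$.

**Part 2.** Let $\pi$ be the probability of $\|u_1-v_2\|\le\|u_1-v_1\|$ given $z_1$. Then $\mathcal L_k(f)=\mathbb E[1-(1-\pi)^{k-1}]$. Apply Bernoulli's inequality $1-y^r\le r(1-y)$ with $y=(1-\pi)^{K-1}$ and $r=\frac{k-1}{K-1}\ge1$.

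**Part 3.** An edge $\{i,j\}$ of the graph $g^1_f\ge0$ satisfies $\max\{a_i,a_j\}\ge\theta$ or $\|c_i-c_j\|\le2\theta$. Therefore
$$T_k^1(f,0)\le T_1^3(f,\theta)+T_k^2(f,-2\theta).$$
Split $[k]$ into $r$ groups of size at most $\lfloor l/2\rfloor$, where $2\le r\le3k/l+1$. Every edge lies in the union of two groups. Such a union has at most $l$ vertices, so its expected cover number in the graph $g_f^2\ge-2\theta$ is at most $lT_l^2(f,-2\theta)$. There are $\binom r2\le6k^2/l^2$ unions, and their covers together cover the whole graph. Thus $T_k^2(f,-2\theta)\le6\frac klT_l^2(f,-2\theta)$, and Part 1 completes the proof. ∎

## Appendix B. Proof of Lemma 5

We need a concentration inequality, a Rademacher bound and an entropy bound.

**Lemma 7.** *Let $\epsilon_1,\dots,\epsilon_r$ be independent. Consider a graph on $[r]$, with loops allowed, in which the presence of $\{i,j\}$ depends only on $(\epsilon_i,\epsilon_j)$. Its vertex cover number $Y$ satisfies*
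$$\psi(\lambda):=\log\mathbb Ee^{\lambda Y}\le\frac{\lambda\,\mathbb EY}{1-2\lambda}\qquad\text{for }|\lambda|<1/2.$$

*Proof.* We first recall Hajnal's argument that the union of all minimum covers has at most $2Y$ vertices. Let $U$ and $I$ be the union and the intersection of a nonempty family of minimum covers, and let $A$ be another minimum cover. An edge that misses $I$ has both endpoints in $U$, so $I\cup(A\cap U)$ is a cover. Hence $|I\setminus A|+|A\cap U|\ge|A|$, that is, $|A\setminus U|\le|I\setminus A|$. Adding $A$ to the family therefore does not increase $|U|+|I|$. For a family with one member, this sum is $2Y$.

Let $Y_i$ be the cover number after deleting vertex $i$. It does not depend on $\epsilon_i$, and $Y-Y_i\in\{0,1\}$. If $Y-Y_i=1$, then $i$ belongs to a minimum cover. Thus $\sum_i(Y-Y_i)\le2Y$.

Let $\varphi(x)=e^x-x-1$. The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) applies to any function $Y$ of independent variables and any $Y_i$ not depending on the $i$th variable. It states that, for all real $\lambda$,
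$$\lambda\mathbb E[Ye^{\lambda Y}]-\mathbb E[e^{\lambda Y}]\log\mathbb E[e^{\lambda Y}]\le\sum_i\mathbb E\big[e^{\lambda Y}\varphi(-\lambda(Y-Y_i))\big].$$
Since $\varphi(0)=0$ and $\varphi(-\lambda)\le\lambda^2$ for $|\lambda|\le1$, we get $\lambda\psi'-\psi\le2\lambda^2\psi'$. So $\psi(\lambda)/\lambda-2\psi(\lambda)$ is nonincreasing, and its limit at $0$ is $\mathbb EY$. This gives the claim for both signs of $\lambda$. ∎

Let $\mathcal F_1=\{f\in\mathcal F:\mathcal C(f)B\le1\}$. From now on, the $\epsilon_i$ are independent uniform signs.

**Lemma 8.** *For any distributions $Q_1,Q_1',\dots,Q_r,Q_r'$ on $\mathcal X$,*
$$\mathbb E\sup_{f\in\mathcal F_1}\sum_{i=1}^r\epsilon_i\|\mu_f(Q_i)-\mu_f(Q_i')\|\le6\sqrt{qr}.$$

*Proof.* Let $\mathcal H$ be the class of scalar depth-$q$ networks with the same hidden widths and $\mathcal C(h)B\le1$. After rescaling the layers, Theorem 1 of Golowich et al. (2018) gives, for all $x_1,\dots,x_r\in\mathcal X$,
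$$\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(x_i)\le(\sqrt{2q\log2}+1)\sqrt r\le2.2\sqrt{qr}.$$
By Jensen's inequality, the same bound holds with $\mu_h(Q_i)$ in place of $h(x_i)$. Put
$$Z(\epsilon)=\sup_{h\in\mathcal H}\sum_i\epsilon_i|\mu_h(Q_i)-\mu_h(Q_i')|\ge0.$$
The contraction inequality removes the absolute values, so $\mathbb EZ\le4.4\sqrt{qr}$.

Let $\xi\sim N(0,I_p)$, so that $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,y\rangle|$ for $y\in\mathbb R^p$. For nonzero $f\in\mathcal F_1$ we can write $\langle\xi,f\rangle=b_\xi h_\xi$, where $h_\xi\in\mathcal H$ and $b_\xi=\|\xi^\top W^q\|/\|W^q\|_F$. Since $\mathbb Eb_\xi^2=1$, for every $f$ and $\epsilon$ the sum in the lemma is at most $\sqrt{\pi/2}\,Z(\epsilon)$. Finally, $4.4\sqrt{\pi/2}<6$. ∎

The next lemma is a form of the sup-norm entropy bound of Rudelson and Vershynin (2006). We prove it by the counting method of Mendelson and Vershynin (2003).

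**Lemma 9.** *Let $\mathcal A\subset[0,2]^N$ be nonempty, with $\mathbb E\sup_{y\in\mathcal A}\sum_{i\in I}\epsilon_iy_i\le A\sqrt{|I|}$ for all $I\subset[N]$. For $\eta>0$, put $M=\lceil\log_2\log_2(4N)\rceil$ and $h=\eta/(2M+1)$. Then $\mathcal A$ contains a sup-norm $\eta$-net whose cardinality has logarithm at most*
$$8A^2h^{-2}\log\big(1+N(1+2/h)\big).$$

*Proof.* Take a maximal subset of $\mathcal A$ with pairwise sup-norm distances greater than $\eta$. It is an $\eta$-net. The coordinatewise map $y\mapsto\lfloor y/h\rfloor$ sends it bijectively to a set $F_0$ of integer vectors with pairwise distances greater than $2M$.

Say that a set $F$ *shatters* a pair $(I,w)$, where $I\subset[N]$ and $w\in\mathbb Z^I$, if for every $\epsilon\in\{\pm1\}^I$ some $y\in F$ has $\epsilon_i(y_i-w_i)\ge1$ for all $i\in I$. Let $\Sigma(F)$ count the shattered pairs, including the empty one. We show by induction that
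$$\Sigma(F)\ge\sqrt{|F|}\qquad\text{for all nonempty }F\subset F_0.\tag{3}$$

This is clear for $|F|=1$. Otherwise let $b$ be an integer vector of coordinatewise medians of $F$. At most one element of $F$ is within distance $M$ of $b$. So, in some coordinate $i$ and some direction, a fraction at least $1/(4N)$ of $F$ deviates from $b_i$ by more than $M$. By symmetry, assume the direction is upward.

Let $p_j$ be the fraction of $F$ with $y_i>b_i+j$. Then $p_0\le1/2$ and $p_M\ge1/(4N)\ge2^{-2^M}$. Hence $p_{j+1}\ge p_j^2$ for some $0\le j<M$. The sets
$$F_-=\{y\in F:y_i\le b_i+j\},\qquad F_+=\{y\in F:y_i\ge b_i+j+2\}$$
are nonempty and disjoint. A pair shattered by both cannot involve coordinate $i$. Its extension by coordinate $i$ at level $b_i+j+1$ is shattered by $F$, but by neither $F_-$ nor $F_+$. Therefore
$$\Sigma(F)\ge\Sigma(F_-)+\Sigma(F_+)\ge\big(\sqrt{1-p_j}+p_j\big)\sqrt{|F|}\ge\sqrt{|F|},$$
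which proves (3).

If $F_0$ shatters $(I,w)$, then for every $\epsilon$ some $y\in\mathcal A$ has $\epsilon_i(y_i-(w_i+\frac12)h)\ge h/2$ for all $i\in I$. Summing and taking expectations gives $|I|h/2\le A\sqrt{|I|}$, so $|I|\le4A^2/h^2$. Each $w_i$ has at most $1+2/h$ possible values. Thus $\Sigma(F_0)\le(1+N(1+2/h))^{4A^2/h^2}$, and (3) finishes the proof. ∎

**Proof of Lemma 5.** Fix $s$, $K$ and two thresholds $t_1<t_2$ in the grid $[-10,10]\cap\frac1l\mathbb Z$. We omit $s$ from the notation and consider $f\in\mathcal F_1$.

*Symmetrization.* Let $l'=K\lfloor l/K\rfloor\ge l/2$. Given a sequence $\mathbf z$ of $l$ tuples, divide the first $l'$ into consecutive blocks of size $K$. Let $X_f^t(\mathbf z)$ be the cover number of the disjoint union of the block graphs at threshold $t$.

Let $\mathbf Z$ be the source data and $\mathbf Z'$ an independent copy. Then $l'T_K(f,t)=\mathbb EX_f^t(\mathbf Z')$. Also, $l'\hat T_K(f,t)$ is the average of $X_f^t$ over all reorderings of the classes of $\mathbf Z$ and of the samples within each class. Each reordering preserves the law of $\mathbf Z$. With $\lambda=0.01$, Jensen's inequality gives
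$$\mathbb E\sup_{f\in\mathcal F_1}e^{\lambda l'(T_K(f,t_2)-1.1\hat T_K(f,t_1))}\le\mathbb E\sup_{f\in\mathcal F_1}e^{\lambda X_f^{t_2}(\mathbf Z')-1.1\lambda X_f^{t_1}(\mathbf Z)}.\tag{4}$$
Let $\mathbf Z^\epsilon$ have $i$th entry $Z_i$ if $\epsilon_i=1$ and $Z_i'$ otherwise. The pair $(\mathbf Z^\epsilon,\mathbf Z^{-\epsilon})$ has the law of $(\mathbf Z,\mathbf Z')$. We substitute it on the right of (4) and condition on $\mathbf Z,\mathbf Z'$.

*Covering.* The $2l$ tuples determine $6l$ points $u,v,c$. Each has the form $\mu_f(Q)$ for a distribution $Q$ not depending on $f$. Their $N=36l^2$ ordered pairwise distances lie in $[0,2]$, and each score is 5-Lipschitz in these distances for the sup norm.

Apply Lemmas 8 and 9 with $A=6\sqrt q$ and $\eta=(t_2-t_1)/10\ge1/(10l)$. We obtain a set $\mathcal F_0\subset\mathcal F_1$ of size at most a deterministic number $\mathcal N$, where
$$\log\mathcal N\le Cq\,\omega(l)/(t_2-t_1)^2.$$
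For each $f\in\mathcal F_1$, some $f_0\in\mathcal F_0$ has all its scores within $(t_2-t_1)/2$ of those of $f$. With $t_0=(t_1+t_2)/2$, it follows that $X_f^{t_2}\le X_{f_0}^{t_0}\le X_f^{t_1}$ at every $\mathbf Z^\epsilon$.

*Concentration.* For fixed $f_0$, Lemma 7 applies to $Y(\epsilon)=X_{f_0}^{t_0}(\mathbf Z^\epsilon)$, and $Y(-\epsilon)$ has the same law. By the Cauchy–Schwarz inequality,
$$\log\mathbb E_\epsilon e^{\lambda Y(-\epsilon)-1.1\lambda Y(\epsilon)}\le\frac{\psi(2\lambda)+\psi(-2.2\lambda)}2\le\lambda\,\mathbb EY\Big(\frac1{0.96}-\frac{1.1}{1.044}\Big)\le0.$$
Summing over $f_0$ bounds (4) by $\mathcal N$. By Markov's inequality, with probability at least $1-\delta'$, all $f\in\mathcal F_1$ satisfy
$$T_K(f,t_2)\le1.1\,\hat T_K(f,t_1)+\frac{200\log(\mathcal N/\delta')}l.\tag{5}$$
Take $\delta'=\delta/(4l(20l+1)^2)$. With probability at least $1-\delta$, (5) then holds for all $s,K,t_1,t_2$.

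*Arbitrary networks and thresholds.* If $\mathcal C(f)B=0$, all scores vanish and the claim is immediate. Otherwise rescale $f$, $t$ and $\gamma$ together so that $\mathcal C(f)B=1$. All scores then lie in $[-10,10]$, so the claim is trivial if $t>10$ or $t-\gamma<-10$. It is also trivial if $\gamma<4/l$, since then $C\,\Gamma(f,\gamma)/l\ge1$.

In the remaining case, $[t-\gamma,t]$ contains grid points $t_1<t_2$ with $t_2-t_1\ge\gamma/2$. Both $T_K$ and $\hat T_K$ are nonincreasing in the threshold, so (5) gives the claim. ∎

## Appendix C. Proof of Lemma 6

List $\tilde S_i$ in random order and put $y_t=f(x_t)-\mu_i$. Then $c_i=\mu_i$ and $\mathbb E\|y_t\|^2=\sigma_i^2$. Since $\sum_ty_t=0$, we have $\mathbb E\langle y_t,y_{t'}\rangle=-\sigma_i^2/(m-1)$ for $t\ne t'$. Expanding the squares and using $m>n$ gives
$$\mathbb E\|v_i-\mu_i\|^2\le\frac{\sigma_i^2}n,\qquad\mathbb E\|u_i-v_i\|^2=\frac m{m-1}\Big(1+\frac1n\Big)\sigma_i^2\le\Big(1+\frac1n\Big)^2\sigma_i^2.$$
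By Minkowski's inequality, $\mathbb Ea_i^2\le(2+1/n)^2\sigma_i^2$. Markov's inequality now gives the bound on $\hat T_1^3$.

For $\hat T_k^1$, consider an edge $\{i,j\}\subset J$ with $a_i\ge a_j$. If $\rho_i\ge\Delta$, then $2a_i\ge\Lambda_{ij}-\Delta/20\ge0.95\rho_i$. Therefore
$$\{i\in J:\ \rho_i<\Delta\ \text{ or }\ a_i\ge0.475\rho_i\}$$
is a vertex cover. Conditioning on $J$ and applying Markov's inequality to each $a_i^2$ gives the stated bound.

Finally, $\hat T_2^4(f,-\Delta/2)$ is half the probability of an edge. By symmetry and a union bound, it is at most
$$\operatorname{Avg}_{i\ne j}\Pr\big[\|u_i-v_j\|\le\|u_i-v_i\|+\Delta/2\big].$$
This event implies that $\|u_i-\mu_j\|\le\|u_i-\mu_i\|+\Delta$ or $\|v_i-\mu_i\|+\|v_j-\mu_j\|>\Delta/2$. The first alternative has average probability $E_\Delta$. The second has probability at most $8(\sigma_i^2+\sigma_j^2)/(n\Delta^2)$. ∎

## Appendix D. Proof of Theorem 3

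**A family of networks.** Put $s=10^{-6}R^2$ and $D=\lceil8\log(4l^2)\rceil$. For $C_0$ large enough, $s\ge\max\{(qD)^q,128\}$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection therefore gives codewords $\chi_1,\dots,\chi_{4l^2}\in\{0,D^{-1/2}\}^D$ whose pairwise Euclidean distances lie in $[1/2,1]$.

A class has three independent labels: a code $\alpha\in[N]$ with $N\le4l^2$, a group $\beta\in[H]$, and a tag $\zeta\in[0,1]$. They are uniform unless stated otherwise. The inputs of the class are $x=(\chi_\alpha,y,\zeta)$, where $y\in\mathbb R^{H+1}$ is nonnegative and $\|y\|\le\sqrt2$. Thus $B\le2$. The tag only serves to make the supports of different classes disjoint almost surely. We write $e_0,\dots,e_H$ for the standard basis, and $\xi$ for a fair bit drawn afresh for each input.

For nonnegative $w$ with $\|w\|^2\le s$, let
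$$f_w(x)=(\chi_\alpha,\langle w,y\rangle).$$
This is a depth-$q$ ReLU network. Its first layer ignores $\zeta$ and has diagonal blocks $I_D$ and $\|w\|^{1/q-1}w^\top$, the latter being zero if $w=0$. Each later layer has blocks $I_D$ and $\|w\|^{1/q}$. Hence
$$\mathcal C(f_w)^2\le(D+s^{1/q})^q\le(1+1/q)^qs\le es,\qquad\text{so}\qquad\mathcal C(f_w)B\le R/200.$$
In particular, $R_{f_w}\le R$ whenever $\Lambda\ge1/2$. If $N=4l^2$, the source codes are distinct with probability at least $7/8$, and then $\Lambda\ge1/2$.

**Unseen groups.** We use a coupon-collector argument, as in lower bounds for margin classifiers (Grønlund et al., 2020). Let $r=\lfloor s/32\rfloor\ge4$ and $H_0=\lceil4l/\log(l/r)\rceil$. When $H=H_0$, the number $U$ of groups containing no source class satisfies
$$\mathbb EU=H_0(1-1/H_0)^l\ge H_0e^{-2l/H_0}\ge H_0\sqrt{r/l}\ge4r.$$
The last step uses $\sqrt x\ge\log x$. The indicators of empty groups are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, with probability at least $3/4$ there is a set $I$ of $r$ unseen groups. Its mass $\theta_0=r/H_0$ satisfies
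$$\frac14\ge\theta_0\ge\frac{r\log(l/r)}{8l}\ge\frac{R^2\log(el/R^2)}{Cl}.\tag{6}$$

**Proof of (a).** It suffices to obtain each of the three terms separately, and then use the construction for the largest.

*The term $R^2\log(el/R^2)/l$.* Take $N=4l^2$, $H=H_0$, $y=\xi e_\beta$ and $w=4\sum_{\beta\in I}e_\beta$. With probability at least $5/8$, the set $I$ exists and $\Lambda\ge1/2$. All source variances are then zero.

In a target task, consider four independent events:

- Class 1 has its group in $I$.
- The query has $\xi=0$.
- At least half of the samples of class 1 have $\xi=1$.
- Class 2 has its group outside $I$.

When all four occur, the query is at distance at least 2 from its own center and at most 1 from the center of class 2. So the error is at least $\theta_0(1-\theta_0)/4$, and (6) applies.

*The term $\nu$.* Take $N=4l^2$, $H=2$, $y=\xi e_\beta$ and $w=4e_1$, and let $\beta=1$ with probability $\theta=\nu/64$. Then $\sigma_i^2\le4\,\mathbb I[\beta_i=1]$. By Markov's inequality, $\bar\sigma^2\le16\theta$ with probability at least $3/4$. So, with probability at least $5/8$, we have $\Lambda\ge1/2$ and, by (1), $V^{(k)}\le\nu$. The preceding argument with $I=\{1\}$ gives error at least $\theta(1-\theta)/4$.

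*The term $kR^2/l^2$.* Take $N=\lceil8l^2/s\rceil\in[l,4l^2]$, $H=4l^2$ and $y=e_\beta$. All variances are zero. Source codes may now collide, and we use $w$ to separate the colliding classes.

Let $\kappa_i=|\{j<i:\alpha_j=\alpha_i\}|$. This variable is binomial, and $\mathbb E\kappa_i^2\le l/N+l^2/N^2\le2l/N$. Hence $\sum_i\kappa_i^2\le s$ with probability at least $3/4$. The source groups are distinct with probability at least $7/8$. On both events, set $w_{\beta_i}=\kappa_i$ and set all other entries of $w$ to zero. Then $\|w\|^2\le s$ and $\Lambda\ge1/2$.

A target class has $w_\beta=0$ with probability at least $7/8$, independently of its code. Such classes have the same constant feature whenever they share a code. Among two or more classes with the same constant feature, the average error is at least $1/2$, however ties are broken. The error is therefore at least
$$\frac7{16}\Big(1-\Big(1-\frac7{8N}\Big)^{k-1}\Big)\ge\frac1C\min\Big\{1,\frac{kR^2}{l^2}\Big\}.$$

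**Proof of (b).** Take $N=4l^2$, $H=H_0$, $y=\xi e_0+e_\beta$ and $w=8e_0+4\sum_{\beta\in I}e_\beta$. Then $\|w\|^2=64+16r\le s$. Let $\Delta=1/200$, so that $\mathcal C(f_w)B/\Delta\le R$. Source features have the form $(\chi_\alpha,8\xi)$, which gives $\bar\sigma^2\le16\le C_0\Delta^2$.

Since $m\ge C_0\log l$, Hoeffding's inequality shows that, with probability at least $7/8$, the mean of the bits in every source class is within $2^{-11}$ of $1/2$. With probability at least $1/2$, this holds, the source codes are distinct, and $I$ exists. Then, for $x\in\tilde S_i$ and $j\ne i$,
$$\|f_w(x)-\mu_j\|^2-\|f_w(x)-\mu_i\|^2\ge\tfrac14-64\cdot2\cdot2^{-10}=\tfrac18.$$
Both distances are at most $\sqrt{65}$, so they differ by more than $\Delta$. Hence $E_\Delta=0$.

In a target task, with probability at least $3/16$, class 1 has its group outside $I$, the query has $\xi=1$, and at most half of the samples of class 1 have $\xi=1$. The query then has last coordinate 8 and is at distance at least 4 from its own center.

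By Chebyshev's inequality, the mean of $n\ge2$ fair bits is within $3/8$ of $1/2$ with probability at least $1/9$. So each other class, independently and with probability at least $\theta_0/9$, has its group in $I$ and a center whose last coordinate lies in $[5,11]$. Such a center is within $\sqrt{10}<4$ of the query. The error is thus at least $\frac3{16}\big(1-(1-\theta_0/9)^{k-1}\big)$, and (6) completes the proof. ∎

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022a.
- T. Galanti, A. György and M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532, 2022b.
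- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.
- A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- A. Hajnal. A theorem on $k$-saturated graphs. *Canadian Journal of Mathematics*, 1965.
- N. M. Hieu and A. Ledent. Generalization analysis for supervised contrastive representation learning under non-IID settings. arXiv:2505.04937, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Lei, T. Yang, Y. Ying and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.
- A. Luthra, T. Yang and T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. 2025.
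- A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.
- V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Y. Tian, Y. Wang, D. Krishnan, J. B. Tenenbaum and P. Isola. Rethinking few-shot image classification: a good embedding is all you need? *ECCV*, 2020.
- H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496, 2025.
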